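# FROM PER-CLASS SUMMARIES TO OPTIMAL SHORTLISTS: MINIMAX RULES WITHOUT CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team that receives a classifier and its per-class score/label distributions must turn the scores into a shortlist. Which rule should it use, and what coverage can it promise? Recent universal bounds assume that the scores are true posterior probabilities, which such a report cannot confirm.

We solve this decision problem for single-label classification with no calibration assumption. We treat top-$k$ coverage and every other reward that decreases with the rank of the true label. When the $N$ scores obey no known joint constraint, as with logits, the best guarantee is the value of a linear program in $N^2$ variables, however dense the scores are. A closed form gives this value up to a term depending only on the reward and the class priors. The term is at most $(k/N)\ln(eN/k)$ for top-$k$ coverage with balanced classes. A second formula does the same for deterministic rules. Together they show that an explicit randomized list of $k$ labels guarantees as much as **any** deterministic list of $4k-2$ labels, up to $(4k-1)/N$ for balanced classes.

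If the scores are known to sum to one, our guarantees remain valid but need not be optimal. For finite reports we then compute the optimum in polynomial time, given any fixed tolerance in the normalization. Without a tolerance, even approximation is NP-hard. We also give population guarantees from the report of an i.i.d. sample.

## 1 INTRODUCTION

Suppose that a classifier supplies candidates to a costly second stage. Its user knows the joint law of each class's score and one-vs-rest label, but not how different classes' scores occur together. Anonymous (2027) asked what such a report implies about top-$k$ coverage. For true posterior scores, they proved that it determines coverage to within $1/4$, a constant that is sharp as $k$ grows. For other classifiers they enumerated score vectors on a coarse grid. They left dense scores and finite-sample guarantees open.

The posterior assumption cannot be checked from the report, and it matters. Choose $i$ uniformly from $N>k$ classes. Give score $1/(k+1)$ to classes $i-k,\dots,i$ modulo $N$, give zero to the rest, and break ties by ascending index. If the label is uniform on this window, the scores are posteriors and top-$k$ coverage is $k/(k+1)$. Now let the label be $i-k$ with probability $1/(k+1)$, and $i$ otherwise. The per-class laws and top-1 accuracy are unchanged, yet coverage is at most $1/(k+1)+k/N$.

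A uniformly random choice of $k$ classes from the window achieves $k/(k+1)$ in both cases. The report therefore supports a good decision, although sorting does not deliver it. This suggests asking: *What is the best guarantee that any rule can extract from a per-class report, and which rule achieves it?*

**A formula for the value of a report.** Let $p_i$ be the probability of class $i$ given its own score, and let $T$ be the reciprocal of this probability at the true label. The report fixes the law of $T$, which acts as the size of a group of indistinguishable candidates. In such a group, a deterministic rule can be made to rank the truth last. A randomized rule secures the average reward over the group. Only the mean group size is constrained, so both rewards are replaced by their lower convex envelopes.

Theorem 4.1 proves that these two formulas are correct for every report, up to a term that is small when there are many rare classes. The theorem assumes that the scores obey no known joint constraint. Theorem 4.2 gives the exact randomized value for all priors in the same setting.

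**Randomization is worth a factor of four in list size.** In this setting, sorting recalibrated scores is essentially the best deterministic rule, and it is far from the best rule. Take 50,000 equally likely classes with binary detectors that have identical reports. Suppose the true class's detector always fires and two others fire on average. A 95% guarantee requires 40 candidates from any deterministic rule. It requires 11 from the optimal randomized rule. Corollary 4.4 extends this comparison to every report.

**Normalized scores and finite samples.** Section 5 returns to the model of Anonymous (2027), with scores on the simplex and reported top-1 accuracy. Certification for dense rational scores is NP-hard there, but becomes polynomial with any fixed tolerance in the row sums. We also give population guarantees that use only an empirical report.

## 2 RELATED WORK

**Reports and the probability ranking principle.** Anonymous (2027) bound the coverage of the ordinary top-$k$ rule. We optimize over rules. Sorting is optimal for true posteriors (Robertson, 1977), and Gordon & Lenk (1992) discuss its failure when calibration or independence assumptions are violated. We quantify its worst-case loss when only classwise information is available.

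**Minimax classification and robust aggregation.** Minimax decisions under linear constraints have a general duality theory (Grünwald & Dawid, 2004). Eban et al. (2014), Farnia & Tse (2016) and Fathony et al. (2018) apply it to classification. At $k=1$, our subset inequalities are those behind the minimax zero-one surrogate in the last two papers.

De Oliveira et al. (2026) study sources with unknown dependence whose individual laws are known in every state. They reduce the problem to a least valuable dominating experiment, and characterize its value through finitely many extremal beliefs. We use the same viewpoint. Here those beliefs are exponentially many, and we evaluate the resulting problem explicitly.

**Uniform posteriors and union bounds.** Posteriors that are uniform on a subset are extremal in entropy–error inequalities (Feder & Merhav, 1994). At $k=1$, our envelope is the interpolation of $1/n$ in the union bounds of Dawson & Sankoff (1967) and Kuai et al. (2000). Constraint (5c) below appears in the optimal union bound of Yang et al. (2016). To our knowledge, the formulas for arbitrary reports and ranking rewards are new, as is the converse for all deterministic rules.

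**Computation with fixed marginals.** Our algorithm for normalized scores uses arc flows, as in bin packing (Valério de Carvalho, 1999). Altschuler & Boix-Adserà (2023) give related algorithms for structured transport, and Haus (2015) proves hardness results for mixability.

## 3 REPORTS, RULES, AND GUARANTEES

Let $N\ge2$, let $X\in[N]$ be the label, and let $S\in\mathbb R^N$ be the scores. The *report* is $\gamma=(\gamma_i)_i$, where $\gamma_i=\mathrm{Law}(S_i,\mathbf 1\{X=i\})$. It determines
$$\pi_i=\Pr\{X=i\},\qquad \xi_i=\mathrm{Law}(S_i),\qquad p_i(s)=\Pr\{X=i\mid S_i=s\}.$$
We fix Borel versions of the $p_i$. The recalibrated scores $p_i(S_i)$ need not sum to one. Write $\pi_{(1)}\ge\dots\ge\pi_{(N)}$ for the sorted priors and $\Pi_n=\sum_{i\le n}\pi_{(i)}$.

Let $\mathcal C(\gamma)$ be the set of all laws of $(S,X)$ with report $\gamma$. Section 4 places no other restriction on these laws. Since $\Pr\{X=i,S_i\in ds\}=p_i(s)\xi_i(ds)$, the report fixes the joint law of $X$, $S_X$ and
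$$T=1/p_X(S_X)\in[1,\infty).$$

**Rules and rewards.** A *rule* is a Borel map from score vectors to distributions on permutations $R$, where $R_i$ is the rank of class $i$. A *reward* is a sequence $1\ge u_1\ge\dots\ge u_N\ge0$. Examples are top-$k$ coverage, $u_n=\mathbf 1\{n\le k\}$, and reciprocal rank, $u_n=1/n$. Define
$$V(u)=\sup_{\text{rules}}\ \inf_{\mathcal C(\gamma)}\mathbb E\,u_{R_X},\qquad D(u)=\sup_{\text{deterministic rules}}\ \inf_{\mathcal C(\gamma)}\mathbb E\,u_{R_X}.$$
For top-$k$ coverage we write $V_k$ and $D_k$. A deterministic rule may depend on the report and on the whole score vector in any Borel way.

**Envelopes.** Put $\bar u_n=(u_1+\dots+u_n)/n$. For a nonincreasing sequence $v$ and $x\ge1$, define
$$v^\cup(x)=\max\{a-bx:\ b\ge0,\ a-bn\le v_n\text{ for all }n\in[N]\}.\tag{1}$$
On $[1,N]$ this is the lower convex hull of the points $(n,v_n)$. Beyond $N$ it equals $v_N$. Finally, set
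$$\Phi(v)=\mathbb E\,v^\cup(T),\qquad \varepsilon(u)=\sum_{i=1}^N\pi_{(i)}\bar u_i.\tag{2}$$
For top-$k$ coverage with balanced classes, $\varepsilon(u)\le(k/N)\ln(eN/k)$.

## 4 MINIMAX RULES AND THEIR LIMITS

**Theorem 4.1 (Value of a per-class report).** *Fix any report and reward.*

***(i) Randomized rules.***
$$\Phi(\bar u)\le V(u)\le\Phi(\bar u)+\varepsilon(u).\tag{3}$$
*The lower bound is guaranteed by a rule that uses only $u$ and the recalibrated scores. If $\gamma_1=\dots=\gamma_N$, then $V(u)=\Phi(\bar u)$.*

***(ii) Deterministic rules.***
$$\Phi(u)\le D(u)\le\Phi(u)+2\varepsilon(u).\tag{4}$$
*The lower bound is guaranteed by sorting the recalibrated scores. For top-$k$ coverage with $k<N$, the term $2\varepsilon(u)$ can be replaced by $(1+1/k)\Pi_k$.*

The exact randomized value depends on the report only through the priors and the numbers
$$h_{ir}=\int(p_i-1/r)_+\,d\xi_i,\qquad i\in[N],\quad 2\le r\le N.$$

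**Theorem 4.2 (Exact value).** *For every report and reward, $V(u)$ is the minimum of $\sum_{i,n}m_{in}\bar u_n$ over nonnegative $N\times N$ matrices satisfying*
$$\sum_n m_{in}=\pi_i\quad\text{for all }i,\tag{5a}$$
$$\sum_n m_{in}(1-n/r)_+\ge h_{ir}\quad\text{for all }i,r,\tag{5b}$$
$$n\,m_{in}\le\sum_j m_{jn}\quad\text{for all }i,n.\tag{5c}$$
*Some rule guarantees this value. Under some compatible law, no rule exceeds it.*

Thus $V(u)$ is also the sharp lower bound on the Bayes reward implied by the report. In the worst-case law, the label is uniform on a random set, and $m_{in}$ is the probability that the label is $i$ and the set has size $n$.

We prove the lower bounds of Theorem 4.1 here. The remaining proofs are in Appendices A–D.

**From additive certificates to rankings.** The following is a form of Rado's (1952) description of the permutahedron.

**Lemma 4.3 (Sampling a ranking).** *Suppose that $c\in\mathbb R^N$ satisfies*
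$$\sum_{i\in A}c_i\le|A|\,\bar u_{|A|}\quad\text{for every nonempty }A\subseteq[N].\tag{6}$$
*Then some random permutation has $\mathbb E\,u_{R_i}\ge c_i$ for every $i$. It can be sampled in polynomial time, and with $O(N)$ arithmetic operations for top-$k$ coverage.*

*Proof of the lower bounds in Theorem 4.1.* Let $v$ be $u$ or $\bar u$. For class $i$ with score $s$, let $a_i(s)-b_i(s)x$ be the linear piece of $v^\cup$ immediately to the right of $x=1/p_i(s)$. If $p_i(s)=0$, use the constant $v_N$. By convexity, $b_i(s)$ is a nondecreasing function of $p_i(s)$, and this function is the same for every class. Define
$$c_y(s)=a_y(s_y)-\sum_j b_j(s_j).\tag{7}$$
This takes finitely many values. Under every compatible law,
$$\mathbb E\,c_X(S)=\sum_i\int(p_ia_i-b_i)\,d\xi_i=\Phi(v).$$

Take $v=u$ and sort by recalibrated score. If $y$ has rank $n$, then $\sum_jb_j\ge nb_y$. Hence $c_y\le a_y-nb_y\le u_n$, which proves the lower bound in (4).

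Take $v=\bar u$. For every set $A$ of size $n$,
$$\sum_{y\in A}c_y\le\sum_{y\in A}(a_y-nb_y)\le n\bar u_n.\tag{8}$$
Applying Lemma 4.3 at each $s$ proves the lower bound in (3). □

**The explicit top-$k$ rule.** Here $\bar u_n=\min(1,k/n)$. Assume $N\ge2k$. For $2k-1\le n<N$, consider the line through $(n,k/n)$ and $(n+1,k/(n+1))$. It lies below $k/j$ at every positive integer $j$, and its value at 1 is $2k/(n+1)\le1$. These lines form the envelope. In particular,
$$\bar u^\cup(x)=1-\frac{x-1}{4k-2}\qquad(1\le x\le2k),\tag{9}$$
and on $[2k,N]$ the envelope interpolates $k/n$.

The rule is therefore as follows. If $p_i\le1/N$, put $(a_i,b_i)=(k/N,0)$. Otherwise put
$$n_i=\max\{2k-1,\lfloor1/p_i\rfloor\},\qquad b_i=\frac{k}{n_i(n_i+1)},\qquad a_i=(2n_i+1)b_i.$$
Include class $i$ with probability
$$\Big(a_i-\sum_jb_j\Big)_+.\tag{10}$$
These probabilities sum to at most $k$, and Appendix A samples a list of at most $k$ classes with these marginals. Unused places can be filled arbitrarily, for example by score.

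**Combining models.** Suppose several models score each class, and each supplies its own report on the same population. Theorem 4.2 then holds with $h_{ir}$ replaced by its maximum over the models (Appendix B). This gives the minimax ensemble without any joint evaluation.

### 4.1 From Guarantees to Shortlist Budgets

Let
$$C_k=\min_{t\ge0}\Big\{kt+\sum_i\int(p_i-t)_+\,d\xi_i\Big\}.$$
Any $k$ entries of a vector $q$ sum to at most $kt+\sum_i(q_i-t)_+$. Hence $C_k$ bounds the top-$k$ coverage of every true posterior with report $\gamma$.

**Corollary 4.4 (The costs of determinism and of dropping calibration).** *Fix any report.*

***(i) A factor of four.*** *If $K=4k-2<N$, rule (10) guarantees coverage at least*
$$D_K-(1+1/K)\Pi_K.$$
*The size $K$ cannot be increased, even for balanced classes with $N\to\infty$.*

***(ii) A loss of at most one quarter.*** *If $N\ge2k$, rule (10) guarantees at least $C_k-1/4$, and at least $C_k^2$ when $C_k\le1/2$. For each $k$, no rule achieves a constant smaller than $1/4$ on all reports.*

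*Proof.* (i) The envelope of the top-$K$ reward is $(1-(x-1)/K)_+$. By (9) and convexity, it lies below the randomized top-$k$ envelope. Now apply Theorem 4.1.

For sharpness, take identical binary detectors with $T=2k$ almost surely. Then $V_k=1/2$, whereas $D_{K+1}\ge1-(2k-1)/(4k-1)>1/2$ for every $N>K$.

(ii) For $0\le\alpha\le1$, the arithmetic–geometric mean inequality gives $\alpha-\alpha^2n/(4k)\le\min(1,k/n)$. Put $t=\alpha/(4k)$. Since the envelope is nonnegative,
$$\Phi(\bar u)\ge\alpha\,\mathbb E(1-tT)_+=\alpha\sum_i\int(p_i-t)_+\,d\xi_i\ge\alpha(C_k-\alpha/4).$$
Choose $\alpha=1$ or $\alpha=2C_k$.

For sharpness, let a posterior put mass $1/(2k)$ on each of $k$ uniformly chosen classes, and spread the rest evenly over the other classes. Then $C_k\ge1/2$, while Theorem 4.1(i) gives $V_k=1/4+k/(2N)$. □

Sorting is optimal for posteriors, so part (ii) implies the $1/4$ upper bound of Anonymous (2027). It also shows that a guarantee of the same strength is available for arbitrary classifiers.

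In the detector example of Section 1, $T=3$. Thus $V_{10}=18/19<0.95<20/21=V_{11}$. Also $D_{40}\ge0.95$, while $D_{39}\le37/39+40/50{,}000<0.95$.

## 5 NORMALIZED SCORES AND FINITE REPORTS

**What normalization changes.** Restricting the compatible laws preserves every guarantee above, but it can make better guarantees possible. For example, suppose the scores sum to one and $p_i(s)=s$. Including class $i$ with probability $\min(1,kS_i)$ then covers $\mathbb E\min(1,k/T)$, which can exceed $\Phi(\bar u)$. We do not claim the upper bounds of Section 4, or the factor of four, in this restricted model.

As in Anonymous (2027), now require $S$ to lie in the simplex. Add to the report the top-1 accuracy of the raw scores, with ties broken by index. Let $V^\Delta(u)$ be the minimax value over the resulting laws. Let $A_k^-$ and $A_k^+$ be the extreme coverages of the ordinary top-$k$ rule.

**Theorem 5.1 (Complexity of normalized certification).** *Consider feasible, finitely supported reports and rewards given by rationals in binary.*

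***(i) Grid scores.*** *If all scores are multiples of $1/M$, then $V^\Delta(u)$, an optimal rule and $A_k^\pm$ are computable in time polynomial in $M$ and the input length.*

***(ii) Dense scores with a tolerance.*** *Let $0<\delta<1$. There is a domain containing the simplex, on which $|\sum_is_i-1|\le\delta$, for which the same quantities are computable in time polynomial in $1/\delta$ and the input length. The resulting guarantees hold for all normalized compatible laws.*

***(iii) Dense scores without a tolerance.*** *For fixed $k\ge2$ and $0<\eta<1/4$, approximating $V_k^\Delta$ or $A_k^-$ to within $1/4-\eta$ is NP-hard.*

Part (ii) leaves the reported scores and their ranking unrounded.

**Population guarantees.** Call $b=(b_i)_i$ a *profile* if each $b_i:\mathbb R\to[0,1/2]$ is Borel and takes finitely many values. Put
$$a_i=\min_n(\bar u_n+nb_i),\qquad J_b(\gamma)=\sum_i\int\big(y\,a_i(s)-b_i(s)\big)\,\gamma_i(ds,dy).$$
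By (7), (8) and Lemma 4.3, each profile gives a rule that guarantees $J_b(\gamma)$. Let $\hat\gamma$ be the report of $B$ i.i.d. examples.

**Proposition 5.2 (Certificates from an empirical report).** *Let $0<\delta<1$. Each of the following holds with probability at least $1-\delta$.*

***(i) A fixed profile.*** *If $b$ is chosen independently of the sample, its rule has population reward at least $J_b(\hat\gamma)-\sqrt{\ln(1/\delta)/(2B)}$.*

***(ii) A fitted profile.*** *Let $\hat b$ maximize $J_b(\hat\gamma)$ over nondecreasing profiles. Put $\kappa=(4/B)\ln(16N(2B+1)/\delta)$, and assume $N\kappa\le1$. Under every law in $\mathcal C(\gamma)$, the rule of $\hat b$ has reward at least $J_{\hat b}(\hat\gamma)-7\sqrt{N\kappa}$. If each $p_i$ is nondecreasing, this certificate is at least $\Phi(\bar u)-14\sqrt{N\kappa}$.*

The fit separates over classes, so neither part needs linked evaluation records.

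## 6 CONCLUSION

For scores with no known joint constraint, the best guarantee supported by a per-class report can be computed exactly without assuming calibration. With many rare classes, it is essentially one convex function averaged over the recalibrated score of the true label. In that regime, a deterministic rule needs lists about four times as long to guarantee the same coverage. For normalized scores and finite reports, a tolerance in the row sums separates polynomial-time certification from NP-hardness.

These comparisons concern worst-case guarantees. On a particular distribution, sorting may outperform the minimax rule. A closed form for normalized reports remains open.

## APPENDIX NAVIGATION

| Claim | Proof |
|---|---|
| Sampling a ranking (Lemma 4.3) | A |
| Exact value (Theorem 4.2) | B |
| Randomized converse (Theorem 4.1(i)) | C |
| Deterministic converse (Theorem 4.1(ii)) | D |
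| Normalized scores (Theorem 5.1) | E |
| Finite samples (Proposition 5.2) | F |

## A SAMPLING LISTS AND RANKINGS

**Systematic sampling (Madow, 1949).** Let $z\in[0,1]^N$ have sum at most an integer $k$. Starting at zero, place half-open intervals of lengths $z_i$ end to end. Draw $\theta$ uniformly from $[0,1)$, and select the intervals that meet $\theta+\mathbb Z$. Interval $i$ is selected with probability $z_i$. At most $k$ intervals are selected, and exactly $k$ if $\sum_iz_i=k$.

*Proof of Lemma 4.3.* Let $P$ be the convex hull of the permutations of $u$. If $c\notin P-\mathbb R_+^N$, separation gives $q\ge0$ with $\langle q,c\rangle>\sum_nq_{(n)}u_n$. Let $A_n$ index the $n$ largest entries of $q$, with ties broken consistently, and put $q_{(N+1)}=0$. Then (6) gives
$$\langle q,c\rangle=\sum_n(q_{(n)}-q_{(n+1)})\sum_{i\in A_n}c_i\le\sum_n(q_{(n)}-q_{(n+1)})\,n\bar u_n=\sum_nq_{(n)}u_n,$$
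a contradiction.

To sample the ranking, find a doubly stochastic matrix $G$ with $Gu\ge c$ by linear programming, and take its Birkhoff decomposition. For top-$k$ coverage, (6) gives $c_i\le1$ and $\sum_i(c_i)_+\le k$, so systematic sampling applies. □

## B THE EXACT PROGRAM

By systematic sampling, column $n$ of a nonnegative matrix satisfies (5c) exactly when it is a nonnegative combination of indicators of $n$-element sets. We can therefore write
$$m_{in}=\sum_{A\ni i,\ |A|=n}w_A,\qquad w_A\ge0.\tag{11}$$
The objective becomes $\sum_Aw_A|A|\bar u_{|A|}$. The program is feasible: take $m_{i1}=\pi_i$ and use $(p-1/r)_+\le p(1-1/r)$.

**Every feasible matrix gives a compatible law.** Draw a set $A$ and a label $X=i$ with probability $w_A\mathbf 1\{i\in A\}$. These probabilities sum to one by (5a). The posterior given $A$ is $Q_i=\mathbf 1\{i\in A\}/|A|$, and
$$\mathbb E(Q_i-t)_+=\sum_nm_{in}(1-nt)_+\qquad(t\ge0).$$
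This function is affine between consecutive points of $0,1/N,1/(N-1),\dots,1/2,1$. At those points it is at least the convex function $\int(p_i-t)_+\,d\xi_i$, by (5a) and (5b). It is therefore at least that function on all of $[0,1]$. The two functions agree at zero.

Strassen's (1965) theorem applies to $[0,1]$-valued variables $P,Q$ with equal means and $\mathbb E(P-t)_+\le\mathbb E(Q-t)_+$ for all $t$. It gives a coupling with $\mathbb E[Q\mid P]=P$. Taking $P=p_i(S_i)$, we obtain a coupling of $S_i\sim\xi_i$ and $Q_i$ with $\mathbb E[Q_i\mid S_i]=p_i(S_i)$.

Given $(A,X)$, draw each $S_i$ independently from its conditional law given $Q_i$ in this coupling. Then $S_i\sim\xi_i$, and for every Borel set $E$,
$$\Pr\{S_i\in E,X=i\}=\mathbb E[Q_i\mathbf 1\{S_i\in E\}]=\int_Ep_i\,d\xi_i.$$
So the law is compatible. Given $(A,S)$, the label is still uniform on $A$. Any ranking thus has conditional reward at most $\bar u_{|A|}$. Under this law, no rule exceeds $\sum_{i,n}m_{in}\bar u_n$.

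**The dual gives a rule.** Apply linear programming duality in the variables $w_A$. It gives $\theta_i\in\mathbb R$ and $\lambda_{ir}\ge0$ such that the optimum equals $\sum_i\theta_i\pi_i+\sum_{i,r}\lambda_{ir}h_{ir}$, and
$$\sum_{i\in A}\Big[\theta_i+\sum_r\lambda_{ir}(1-n/r)_+\Big]\le n\bar u_n\qquad\text{whenever }|A|=n.$$
Put $t_{ir}=\mathbf 1\{p_i(s_i)>1/r\}$ and
$$c_y(s)=\theta_y+\sum_r\lambda_{yr}t_{yr}-\sum_{j,r}\lambda_{jr}t_{jr}/r.$$
For $|A|=n$, dropping the subtracted terms with $j\notin A$ gives
$$\sum_{y\in A}c_y(s)\le\sum_{y\in A}\Big[\theta_y+\sum_r\lambda_{yr}t_{yr}(1-n/r)\Big]\le n\bar u_n.$$
Lemma 4.3 supplies a rule with reward at least $\mathbb E\,c_X(S)$. Under every compatible law, this expectation equals the dual objective. This proves Theorem 4.2. □

With several models, draw each model's score from its own coupling with $Q_i$. In the rule, compute $t_{ir}$ from a model that maximizes $h_{ir}$. Both arguments are otherwise unchanged.

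## C THE CONVERSE FOR RANDOMIZED RULES

We construct a feasible matrix with objective at most $\Phi(\bar u)+\varepsilon(u)$.

**A matrix with the right value.** Randomize between adjacent vertices of the convex hull to obtain an integer $\nu\in[N]$ with
$$\mathbb E[\nu\mid X,T]=\min(T,N),\qquad\mathbb E[\bar u_\nu\mid X,T]=\bar u^\cup(T).$$
Put $m_{in}=\Pr\{X=i,\nu=n\}$. The objective is $\Phi(\bar u)$, and (5a) holds. Jensen's inequality gives (5b):
$$\sum_nm_{in}(1-n/r)_+\ge\mathbb E\big[\mathbf 1\{X=i\}(1-T/r)_+\big]=h_{ir}.$$
If all $\gamma_i$ agree, then all rows of $m$ agree and (5c) holds. In that case $V(u)=\Phi(\bar u)$.

**Repairing the columns.** In general, process the columns in the order $n=N,N-1,\dots,2$. While column $n$ has at least $n$ positive entries, choose $n$ of them. Subtract their minimum from each, and set the subtracted vector aside. Each step removes a positive entry, so the process stops.

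What remains occupies at most $n-1$ rows. Each row has total mass $\pi_i$, so the remainder has mass at most $\Pi_{n-1}$. Move it to column $n-1$, and put the vectors set aside back in column $n$.

The final matrix has the form (11). Moving mass to a lower column preserves (5a) and (5b). The objective has increased by at most
$$\sum_{n=2}^N\Pi_{n-1}(\bar u_{n-1}-\bar u_n)=\sum_i\pi_{(i)}(\bar u_i-\bar u_N)\le\varepsilon(u).$$
Theorem 4.2 completes the proof of (3). □

## D THE CONVERSE FOR DETERMINISTIC RULES

Fix a deterministic rule $R(s)$. We first assume that each $\xi_i$ has finite support $\mathcal S_i$.

**Step 1: every guarantee has an additive certificate.** The worst-case reward $g$ of the rule is the value of a feasible finite linear program. Duality gives functions $f_i$ with $g=\sum_i\int f_i\,d\gamma_i$ and
$$\sum_if_i(s_i,\mathbf 1\{y=i\})\le u_{R_y(s)}\qquad\text{for all }s\in\textstyle\prod_i\mathcal S_i,\ y\in[N].$$
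Put
$$b_i(s)=\max f_i(\cdot,0)-f_i(s,0),\qquad a_i(s)=f_i(s,1)-f_i(s,0)+\sum_j\max f_j(\cdot,0).$$
Each $b_i$ is nonnegative and vanishes somewhere. The dual constraints read
$$a_y(s_y)-\sum_jb_j(s_j)\le u_{R_y(s)}.\tag{12}$$
Write $a=a_X(S_X)$ and $b=b_X(S_X)$. Discarding the nonpositive contribution of scores with $p_i=0$ gives
$$g=\sum_i\int(p_ia_i-b_i)\,d\xi_i\le\mathbb E[a-Tb].$$

For $\beta\ge0$, let $\zeta(\beta)=\min_n(u_n+n\beta)$. By (1), $\zeta(b)-Tb\le u^\cup(T)$. Hence
$$g-\Phi(u)\le\mathbb E(a-\zeta(b))_+=\int_{u_N}^\infty\Pr\{\zeta(b)<z<a\}\,dz.\tag{13}$$

**Step 2: few classes contribute at each level.** The function $\zeta$ is continuous and increases strictly from $u_N$ to infinity. For $z>u_N$, let $\beta>0$ solve $\zeta(\beta)=z$. Let $n=n(z)$ be the least index with $z=u_n+n\beta$.

Suppose that $n$ distinct classes each have a score with $b_i<\beta$ and $a_i>z$. Give them those scores, and give every other class a score with $b_j=0$. At this score vector, the rule assigns one of the $n$ classes a rank of at least $n$. For that class $y$, inequality (12) gives
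$$u_n\ge a_y-\sum_jb_j>z-n\beta=u_n,$$
a contradiction. So at most $n(z)-1$ classes contribute, and the integrand in (13) is at most
$$\Pi_{n(z)-1}=\sum_i\pi_{(i)}\mathbf 1\{n(z)>i\}.$$

**Step 3: integration.** If $n(z)>i$, then $z\ge(i+1)\beta$. Averaging $z\le u_j+j\beta$ over $j\le i$ then yields
$$z\le\bar u_i+\frac{(i+1)\beta}{2}\le\bar u_i+\frac z2.$$
Thus $z\le2\bar u_i$, and (13) is at most $2\varepsilon(u)$.

For top-$k$ coverage with $k<N$, we have $n(z)\in\{1,k+1\}$. The second value requires $(k+1)\beta\le1+\beta$, and hence $z\le1+1/k$. In this case (13) is at most $(1+1/k)\Pi_k$.

**Step 4: arbitrary score laws.** Each $\xi_i$ is a mixture of laws with at most two atoms under which $p_i$ has mean $\pi_i$. To see this, use point masses on $\{p_i=\pi_i\}$. Pair the remaining scores $s,s'$, where $p_i(s)<\pi_i<p_i(s')$, according to the measure
$$\frac{(p_i(s')-p_i(s))\,\xi_i(ds)\,\xi_i(ds')}{\int(p_i-\pi_i)_+\,d\xi_i}.$$
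Give $s$ weight $(p_i(s')-\pi_i)/(p_i(s')-p_i(s))$ within its pair. Integration recovers $\xi_i$, because $\int(p_i-\pi_i)\,d\xi_i=0$. If the denominator vanishes, only point masses are needed.

Choose these components independently across classes, keeping the functions $p_i$. This writes $\gamma$ as a mixture of finite reports $\gamma^\omega$ with the same priors. Each is feasible: draw $X$, then draw the scores independently given their binary labels.

Steps 1–3 bound the rule's reward under a worst-case law for each $\gamma^\omega$. These laws can be selected measurably. Indeed, the programs have bounded size and Borel coefficients, so we may take the first optimal basic solution in a fixed ordering of bases. The mixture of the selected laws lies in $\mathcal C(\gamma)$. Since $\Phi(u)$ is linear in $(\xi_i)_i$ when the $p_i$ are fixed, averaging preserves both bounds. □

## E NORMALIZED SCORES

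### E.1 Polynomial-time certification

Let $\mathcal S$ consist of the vectors of reported scores satisfying $\sum_i\lfloor Ms_i\rfloor\in I$. For part (i), take $I=\{M\}$. For part (ii), take $M=\lceil N/\delta\rceil$ and $I=\{M-N,\dots,M\}$. The latter condition holds throughout the simplex and implies $|\sum_is_i-1|\le\delta$.

**An exact program.** Introduce weights $w_{A,s}\ge0$ for nonempty $A\subseteq[N]$ and $s\in\mathcal S$. Minimize $\sum w_{A,s}|A|\bar u_{|A|}$, subject to the measure
$$\Pr\{S=s,X=y\}=\sum_{A\ni y}w_{A,s}$$
having the reported marginals and top-1 accuracy. Singletons give a feasible solution. As in Appendix B, an optimal solution gives a law under which no rule exceeds the optimum.

The dual supplies a function
$$c_y(s)=\sum_if_i(s_i,\mathbf 1\{y=i\})+\lambda\,\mathbf 1\{y\text{ has raw rank }1\}$$
that satisfies (6) on $\mathcal S$. Its expectation equals the optimum under every compatible law. By Lemma 4.3, the optimum is the minimax value on $\mathcal S$.

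**A compact formulation.** First choose $n=|A|$, the top-ranked class $j$ and its score. Then read the pairs $(s_i,\mathbf 1\{i\in A\})$ in order, allowing only scores consistent with the chosen winner. Record the number of members of $A$ so far and the partial sum of $\lfloor Ms_i\rfloor$. Accept if the final count is $n$ and the final sum lies in $I$.

This represents the pairs $(A,s)$ as source–sink paths in an acyclic graph of polynomial size. Every coefficient of the program is additive along a path:

- The arc for class $i$ contributes $\mathbf 1\{i\in A\}$ to $\gamma_i(s_i,1)$ and $n-\mathbf 1\{i\in A\}$ to $\gamma_i(s_i,0)$.
- The arc for class $j$ contributes $\mathbf 1\{j\in A\}$ to top-1 accuracy.
- The first arc has cost $n\bar u_n$.

By flow decomposition, we obtain an equivalent program in arc flows. Summing its dual constraints along a path cancels the node potentials and gives the required $f_i$ and $\lambda$.

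For $A_k^\pm$, let paths represent pairs $(y,s)$ instead. Choose $y$ and $s_y$ first. Record the partial sum and the number of classes that outrank $y$. The last arc then determines both the top-1 and the top-$k$ indicator. This proves parts (i) and (ii). □

### E.2 Hardness without a tolerance

We reduce from PARTITION, which is NP-complete (Karp, 1972). It asks whether positive integers $x_1,\dots,x_q$ with sum $W$ have a subset with sum $W/2$.

Choose a prime $r>k/\eta$ that does not divide $W$. Since $W$ has at most $\log_2W$ prime factors, such an $r$ of polynomial magnitude can be found. Put $t=W/(2r)$. The report has three kinds of classes:

- There are $2r+1$ equally likely classes. Each has score $W+t$ when *flagged* and $W$ otherwise. Each is flagged whenever it is true, and with overall probability $(r+1)/(2r+1)$.
- For each $j$, an item class has prior zero. Its score is $0$ or $x_j$ with equal probability.
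- One further class has prior zero and constant score $3W$. Top-1 accuracy is therefore zero.

Divide all scores by $(2r+5)W+t$. Suppose a row has $n$ flags and its unscaled item scores sum to $\sigma$. It is normalized exactly when
$$(n-1)t+\sigma=W.$$
As $\sigma$ is an integer and $r\nmid W$, this forces $r\mid n-1$. Thus $n\in\{1,r+1,2r+1\}$, and $n=r+1$ requires $\sigma=W/2$. The report fixes $\mathbb E\,n=r+1$.

The report is always feasible. With probability $1/2$, flag only the true class and switch on all items. Otherwise flag all $2r+1$ classes and switch off all items.

If there is no partition, every compatible law has $n=1$ with probability $1/2$. The true label then has rank two, so $V_k^\Delta\ge A_k^-\ge1/2$.

If there is a partition, switch on either half with equal probability. Independently flag a uniform set of $r+1$ of the $2r+1$ classes, and draw the label uniformly from that set. This law is compatible, so $A_k^-\le V_k^\Delta\le k/(r+1)<\eta$.

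An approximation to within $1/4-\eta$ distinguishes the two cases. □

## F FINITE SAMPLES

**Part (i).** The rule's expected reward on an example lies in $[0,1]$ and is at least $c_X(S)$. Its sample mean is therefore at least $J_b(\hat\gamma)$. Hoeffding's inequality gives the claim.

**Part (ii).** Let $P$ and $\hat P$ be the population and empirical laws. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Suppose a family of events cuts out at most $H$ subsets of any $2B$ points. Then, with probability at least $1-\delta'$, all its members satisfy
$$P(E)-\hat P(E)\le2\sqrt{P(E)\ln(4H/\delta')/B}.$$
The same statement holds with $P$ and $\hat P$ exchanged.

Apply both inequalities to the $2N$ families $\{S_i\in I\}$ and $\{S_i\in I,X=i\}$, where $I$ ranges over upper half-lines. Each family has $H\le2B+1$. With probability at least $1-\delta$, all these events satisfy $|\sqrt{P(E)}-\sqrt{\hat P(E)}|\le\sqrt\kappa$. For either choice of $P'\in\{P,\hat P\}$, it follows that
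$$|P(E)-\hat P(E)|\le2\sqrt{\kappa P'(E)}+\kappa.$$

Take a nondecreasing profile. Let $f_i$ be either $a_i(S_i)\mathbf 1\{X=i\}$, bounded by $h=3/2$, or $b_i(S_i)$, bounded by $h=1/2$. Integrating over level sets and applying Cauchy–Schwarz gives
$$\sum_i|Pf_i-\hat Pf_i|\le2\sqrt{hN\kappa\textstyle\sum_iP'f_i}+hN\kappa.$$
If $J_b$ is nonnegative under $P'$, then $\sum_iP'f_i\le3/2$ for both choices of $f_i$. Consequently
$$|J_b(\gamma)-J_b(\hat\gamma)|\le(3+\sqrt3)\sqrt{N\kappa}+2N\kappa\le7\sqrt{N\kappa}.\tag{14}$$

The zero profile has value $\bar u_N\ge0$, so (14) applies to $\hat b$. This proves the first claim.

For the second, let $b^*$ be the slopes used in (7) with $v=\bar u$. They lie in $[0,1/2]$, because $(\bar u_1-\bar u_n)/(n-1)\le1/n$ for $n\ge2$. Each of the corresponding lines touches a point $(n,\bar u_n)$, so $b^*$ is a profile with $J_{b^*}(\gamma)=\Phi(\bar u)\ge0$. It is nondecreasing when the $p_i$ are. By (14),
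$$J_{\hat b}(\hat\gamma)\ge J_{b^*}(\hat\gamma)\ge\Phi(\bar u)-7\sqrt{N\kappa}.$$
Subtracting a further $7\sqrt{N\kappa}$ completes the proof. □
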